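# Small Update Errors Can Make Rapidly Mixing Glauber Dynamics Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glauber dynamics is seldom run with exactly the right update probabilities. A comparison theorem of Holley shows that, for attractive translation invariant systems on $\mathbb Z^d$, exponentially fast convergence survives a small change in the rates. Randall and Tetali paraphrased it for chains on $n$ sites with errors of order $1/n$, and found that condition too restrictive to use.

We determine, at the level of exponents, how far the condition can be relaxed on general graphs of bounded degree. For each $\epsilon>0$ we construct spin systems with bounded multi-site interactions in which, under every pinning, sites at distance three are independent and the heat bath dynamics mixes in $O(n\log n)$ steps. Yet multiplying the update probabilities by factors in $[1-\delta,1+\delta]$ can raise the mixing time to $\exp(c\,\delta^{2+\epsilon}n)$, where all constants are independent of $\delta$. A general upper bound then places the threshold for tolerable errors at $n^{-1/2}$. Irreversibility is essential: a spectral gap of order $1/n$ that holds under all pinnings survives local reversible perturbations of small constant size.

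## 1 Introduction

A proof of rapid mixing concerns an idealized algorithm. In practice the conditional probabilities that drive a Gibbs sampler are rounded, estimated or learned separately at each site. They then need not be the conditionals of any distribution, so the chain is irreversible and its stationary distribution is unknown. Comparison of Dirichlet forms says nothing about such a chain. One would still expect it to mix rapidly if the ideal chain does and the errors are small.

The classical result of this kind is due to Holley [12]. He showed that exponential convergence is stable under small changes of the jump rates for finite range, attractive, translation invariant systems on $\mathbb Z^d$. Randall and Tetali [17, Section 5] included it in their survey of comparison techniques, with an informal finite version: rapid mixing should pass from $P$ to $\tilde P$ when $\max_x\sum_y|P(x,y)-\tilde P(x,y)|\le\delta/n$. The full analog of Holley's theorem would allow a small *constant* error in each update.

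This analog is immediate under Dobrushin's condition, which is itself stable. However, many of the best current bounds come from spectral independence and entropy factorization [2, 5], and these methods rely on knowing the stationary distribution. It is natural to ask whether their conclusion, an optimal log-Sobolev inequality under every pinning, implies stability.

We show that it does not, even when correlations vanish beyond distance two. For every $\delta>0$ we give spin systems whose Glauber dynamics mixes in $O(n\log n)$ steps, while local errors of relative size $\delta$ make the mixing time exponential in $n$. The degree, the number of spins, the interaction strength and the constant in the mixing bound are all independent of $\delta$. More precisely, for any fixed $\epsilon>0$ the perturbed chain needs $\exp(c\,\delta^{2+\epsilon}n)$ steps (Theorem 6).

Two positive results show that this example is close to the worst possible. First, errors of size $\delta$ can slow a chain with mixing time $O(n\log n)$ by at most a factor $O(\exp(O(\delta^2n\log n)))$. Thus errors of order $n^{-1/2}$ always preserve polynomial mixing, and no larger power of $n$ does (Corollary 7). Second, if the gap bound holds under all pinnings and the perturbed chain is reversible, then small constant errors are harmless (Theorem 8).

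Earlier perturbation theory mostly bounds the change in the stationary distribution, as in Mitrophanov [14]. Lin, Liu and Smith [13] found a square root tolerance for that problem in graphical models, and our upper bound is a simple counterpart for mixing times. Roberts, Rosenthal and Schwartz [18] showed that rounding can destroy geometric ergodicity on unbounded state spaces. De Sa, Olukotun and Ré [7] showed that asynchronous execution can greatly slow a Gibbs sampler with strong influences, and proved stability under Dobrushin's condition. Irreversible perturbations of lattice ferromagnets are treated in [6], and stability for open quantum systems is the subject of [15]. We know of no earlier example of instability under a uniform log-Sobolev inequality for all pinnings. Our graphs have exponential volume growth, and we make no claim about non-attractive systems on $\mathbb Z^d$.

The construction works like a refrigerator. The errors give a tiny bias to many bits. A tree of majority gates, each preserving the uniform distribution, concentrates this bias in one bit. That bit is then spent on aligning a spin with its neighbors in an expander. Concentrating bias by measure preserving operations is the idea behind the algorithmic cooling of Schulman and Vazirani [19]. Our task is to make it work in a heat bath dynamics with soft interactions and a random update order.

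Section 2 gives definitions and the general upper bound. Section 3 shows how to turn a network of gates into a spin system with almost no correlations. Section 4 contains the slowly mixing example, and Section 5 treats reversible perturbations and infinite graphs.

## 2 Perturbations and mixing rates

**• spin systems and Glauber dynamics**

A spin system has $n$ sites, each carrying one of $q$ spins, and a distribution $\pi$ proportional to a product of positive *factors*. Each factor depends on a specified set of sites, its *scope*. Two sites are adjacent if they lie in a common scope, and $N[v]$ consists of $v$ and its neighbors. A *pinning* conditions $\pi$ on the spins of some sites, and the other sites are called *free*.

The Glauber dynamics is $P=\frac1n\sum_vP_v$, where $P_v$ redraws the spin at $v$ from its conditional distribution. Its mixing time $\tau$ is the least $t$ for which the variation distance from stationarity is at most $1/4$ from every start.

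**• optimal mixing under pinnings**

Let $\mathrm{Var}_v$ denote variance conditional on all spins except the one at $v$. We call $\pi$ *$K$-optimal* if, under every pinning and for all $f$,

$$\mathrm{Ent}\,f^2\le K\sum_v \mathrm E\,\mathrm{Var}_vf. \tag{1}$$

This says that the log-Sobolev constant is at least $1/(Kn)$. It implies (see [8]) that under every pinning

$$\mathrm{Var}\,f\le K\sum_v \mathrm E\,\mathrm{Var}_vf. \tag{2}$$

Since $\mathrm{Var}_v\sqrt f\le\mathrm{Ent}_vf$, inequality (1) and convexity give $\mathrm{Ent}\,Pf\le(1-\frac1{Kn})\mathrm{Ent}\,f$ for $f\ge0$. By Pinsker's inequality, $\tau=O(Kn\log n)$ whenever $\min_x\pi(x)\ge e^{-O(n)}$.

**• perturbed chains**

A *$\delta$-perturbation* of $P$ is a chain $\tilde P=\frac1n\sum_v\tilde P_v$ in which $\tilde P_v$ changes only the spin at $v$, depends only on the spins in $N[v]$, and satisfies

$$(1-\delta)P_v(x,y)\le\tilde P_v(x,y)\le(1+\delta)P_v(x,y).$$

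We write $\tilde\tau$ for its mixing time with respect to its own stationary distribution. The next bound uses no spatial structure.

**Proposition 1** *Let $P$ be a finite ergodic chain, and let $\tilde P$ be a chain with $(1-\delta)P\le\tilde P\le(1+\delta)P$ entrywise, where $\delta\le1/2$. Then*
$$\tilde\tau\le 40\,\tau\,e^{4\delta^2\tau}.$$

Proof. Put $t=2\tau$, so that any two rows of $P^t$ are within variation distance $1/4$. Run $P$ from $x$, and let $\xi_i=\tilde P(X_{i-1},X_i)/P(X_{i-1},X_i)-1$. These are martingale differences bounded by $\delta$. By Chebyshev's inequality, $\sum_{i\le t}\xi_i\ge-2\delta\sqrt t$ with probability at least $3/4$. Since $\log(1+\xi)\ge\xi-\xi^2$, on this event the likelihood ratio of the path is at least
$$e^{-2\delta\sqrt t-\delta^2t}\ge e^{-A},\qquad A=1+4\delta^2\tau .$$

Hence $\tilde P^t(x,\cdot)\ge e^{-A}\nu_x$ for some measure $\nu_x\le P^t(x,\cdot)$ of mass at least $3/4$. Any two of the measures $\nu_x$ have common mass at least $1/4$. So $\tilde P^t$ contracts variation distance by a factor $1-e^{-A}/4$, and $\tilde\tau\le t\lceil4e^A\log4\rceil\le14\tau e^A$. □

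Remark 1. The same argument with a union bound requires $\delta$ to be of order $1/\tau$, which is close to the condition in [17]. The improvement to $1/\sqrt\tau$ comes from cancellation among the $\xi_i$.

## 3 Spin systems built from gates

A *network* consists of bits $\sigma_u\in\{\pm1\}$ and a set of *gates*. Gate $g$ has a nonempty set $W_g$ of bits that it writes, a set $R_g\supseteq W_g$ of bits that it reads, and a function $\varphi_g$ of the bits in $R_g$. We require that $|\varphi_g|\le1/2$, and that $\varphi_g$ averages to zero over the bits in $W_g$ when the other bits are fixed. Every bit is written by some gate. The *width* of the network is a common bound on $|R_g|$ and on the number of gates reading any one bit.

Each gate also has a *message* $Y_g\in\{\pm1\}$, an auxiliary variable in the spirit of Edwards and Sokal [9].

### 3.1 Shares and the heat bath update

The sites of the spin system are the gates. We represent each bit and each message as a product of $\pm1$ *shares* stored at different sites. Site $h$ stores

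- one share of each bit in $W_h$, and
- one share of $Y_g$ for each $g\ne h$ with $R_g\cap W_h\neq\emptyset$.

In particular, no gate stores a share of its own message. An empty product equals $1$, and we add unused coordinates so that all sites have the same number of spins. The distribution is

$$\pi\ \propto\ \prod_g\bigl(1+Y_g\varphi_g(\sigma)\bigr).$$

The factor of $g$ takes values in $[1/2,3/2]$, and its scope is $\{h:W_h\cap R_g\ne\emptyset\}$. The degree and the number of spins are bounded in terms of the width.

**Lemma 2** *A heat bath update at site $h$ acts on the bits and messages in two steps.*

*(i) The bits in $W_h$ are redrawn with density $1+Y_h\varphi_h$ relative to the uniform distribution.*

*(ii) For each $g\ne h$ with $R_g\cap W_h\ne\emptyset$, the message $Y_g$ is independently redrawn with mean $\varphi_g(\sigma)$, using the new bits.*

Proof. Given the other sites, the shares at $h$ are in bijection with the values of the bits and messages listed. Their conditional weight is $(1+Y_h\varphi_h)\prod_g(1+Y_g\varphi_g)$, with $g$ ranging as in (ii). Each factor of the product sums to $2$ over $Y_g$, whatever the bits are. □

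### 3.2 The effect of pinnings

**Proposition 3** *Under every pinning of $\pi$, any two sets of sites at distance at least three are independent. Moreover, $\pi$ is $K$-optimal, with $K$ depending only on the width.*

Proof. Call a bit or message free if one of its shares lies at a free site, and choose one such share as its *pivot*. Replacing each pivot by the value of its bit or message is a bijective change of coordinates. The remaining coordinates at free sites, which we call *idle*, are uniform and independent of everything else.

Summing over a free message $Y_g$ removes the factor of $g$. If $Y_g$ is not free, then no free site other than $g$ writes in $R_g$. In that case the factor of $g$ is constant if $g$ is pinned, and depends only on $W_g$ if $g$ is free. The sets $W_g$ arising in the second case are disjoint.

It follows that the free bits split into independent *blocks*, namely these sets and singletons. Given the bits, the free messages are independent with means $\varphi_g(\sigma)$. Thus the configuration is a function of independent variables: the blocks, one coin for each free message, and the idle coordinates. Each of these affects only sites in a single set $N[h]$. This proves the first assertion.

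For the second, let $f\ge0$ and write
$$\mathrm{Ent}\,f=\mathrm E\,\mathrm{Ent}(f\mid\sigma)+\mathrm{Ent}\,\mathrm E(f\mid\sigma).$$
Entropy is subadditive for product measures. The first term is therefore at most a sum of expected conditional entropies, in each of which one message or idle coordinate is resampled. Likewise the second term is at most $\sum_B\mathrm E\,\mathrm{Ent}_B\,\mathrm E(f\mid\sigma)$, where $\mathrm{Ent}_B$ is entropy in the block $B$.

Fix $B$, and let $Z$ list the idle coordinates and the messages of the gates that do not read $B$. Given $\sigma_{B^c}$, the list $Z$ is independent of the other variables. By convexity of entropy,
$$\mathrm E\,\mathrm{Ent}_B\,\mathrm E(f\mid\sigma)\le \mathrm E\,\mathrm{Ent}(f\mid\sigma_{B^c},Z).$$

In every term obtained so far, the conditioning determines all spins outside some $N[h]$, and each $h$ occurs boundedly often. Coarser conditioning can only increase expected entropy, so
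$$\mathrm{Ent}\,f\le C\sum_h\mathrm E\,\mathrm{Ent}\bigl(f\mid\text{spins outside }N[h]\bigr).$$
The conditional law on the free sites of $N[h]$ is within a bounded factor of the uniform law. It therefore satisfies (1) with a bounded constant, by comparison with the uniform law [8]. Summing over $h$ gives (1) for the pinned measure. □

## 4 A slowly mixing perturbation

Fix $\epsilon>0$. Choose an odd integer $k$ so large that $\kappa=\sqrt k/512$ satisfies $\kappa^{2+\epsilon}\ge k$, and set

$$\beta=\frac1{2(k+1)},\qquad b=\frac\beta8,\qquad a=\frac b2,\qquad\gamma=\frac{a^2}{64}.$$

Choose an odd $D$ with $9/D\le\gamma^3/8$. By Friedman's theorem [10], for every large even $m$ there is a simple $D$-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt D$. We call it the *core*. None of these choices involves $\delta$.

Now let $0<\delta\le\beta$, and let $\ell\ge0$ be the least integer with $\delta\kappa^\ell\ge\beta$. Each core vertex $i$ gets a bit $s_i$ and its own complete $k$-ary tree of height $\ell$. The tree has root $r_i$ and a bit at every node. Let $M_i$ be the majority of the bits $s_j$ over the core neighbors $j$ of $i$. There are three kinds of gates.

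- A leaf $v$ reads and writes $\sigma_v$, and $\varphi_v=0$.
- An internal node $v$ reads and writes its own bit and those of its children, and
$$\varphi_v=\tfrac14\bigl(\sigma_v+\mathrm{Maj}(\text{children of }v)\bigr).$$
- A core vertex $i$ writes $s_i$ and $\sigma_{r_i}$, also reads the neighboring core bits, and
$$\varphi_i=\tfrac14\bigl(\sigma_{r_i}+a\,s_iM_i\bigr).$$

The width is bounded in terms of $k$ and $D$. Let $P$ be the Glauber dynamics of this network.

We define $\tilde P$ by changing only the leaf sites. At a leaf $v$, the probability of each outcome is multiplied by $1+\delta\sigma_v$, where $\sigma_v$ is the new value of its bit. In terms of Lemma 2, a leaf now redraws its bit with mean $\delta$ instead of $0$. This is a $\delta$-perturbation.

Until the end of the section we run $\tilde P$ in continuous time, with a rate one clock at each site.

### 4.1 Comparing with a monotone chain

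The core gates are not monotone, so we first study one tree with the core replaced by its worst possible behavior. The *auxiliary chain* has the bits and messages of a tree with root $r$, a message $Y_*$, and an output $z\in\{\pm1\}$. Put $\varphi_*=(\sigma_r-a)/4$. The moves are as follows.

- Each tree gate acts at rate one, as in $\tilde P$. The root gate also redraws $Y_*$ with mean $\varphi_*$.
- At rate one a *top gate* redraws $(\sigma_r,z)$ with density $1+Y_*(\sigma_r+az)/4$, and then redraws $Y_r$ with mean $\varphi_r$.
- At rate $D$ the message $Y_*$ is redrawn with mean $\varphi_*$.

We use Harris's inequality [11] in the following form: if $F$ and $\varphi$ are increasing functions on a cube and $\varphi$ has uniform mean zero, then $F\varphi$ has nonnegative uniform mean. Thus the density $1+\varphi$ stochastically dominates $1-\varphi$. The means of all messages are increasing in the bits, so every move of the auxiliary chain is monotone.

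**Lemma 4** *The auxiliary chain has a stationary distribution under which $\mathrm E\,\sigma_r\ge b$ and $\mathrm E\,z\ge4\gamma$.*

Proof. The output influences nothing, so we ignore it until the last step. For a vector $p$ with entries in $[0,\beta]$, let $\rho_p$ be the following law. The bits are independent with means $p_v$. Given the bits, the messages are independent with means $\varphi_v(\sigma)$ and $\varphi_*(\sigma)$.

For a node $v$ at height $j$ above the leaves, set
$$b_v=b_j=\tfrac18\min(\delta\kappa^j,\beta),$$
and let $\rho$ be the law with these means. Note that $b_r=b$ and $b_j\le\kappa b_{j-1}$. Since $(1-\beta)^{k+1}\ge1/2$, we have the following fact:

(∗) If two such vectors differ in at most $k+1$ entries, the corresponding laws of the bits are within a factor $2$ of each other pointwise.

**Claim.** Start from $\rho$. After tree gate $v$ acts, the law dominates $\rho_p$, where $p_v=8b_v$, the children of $v$ have mean $0$, and the other means are unchanged. After the top gate acts, the law dominates $\rho_p$, where only the mean of the root is changed, to $0$.

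For a leaf this is clear, since $\delta\ge8b_0$. Let $v$ be an internal node at height $j$.

Consider the majority of $k$ independent bits with a common mean in $[0,\beta]$. The derivative of its expectation with respect to that mean is $k$ times the probability that $k-1$ of the bits are tied. For unbiased bits this probability is at least $1/(2\sqrt k)$, so by (∗) the derivative is at least $\sqrt k/4$. Hence $Y_v$ has mean
$$\mu=\rho(\varphi_v)\ge\sqrt k\,b_{j-1}/16=32\,\kappa\, b_{j-1}\ge32\,b_j .$$

Under $\rho$, the message $Y_v$ is independent of the bits outside $W_v$. So after the update, the bits in $W_v$ are independent of the other bits and have density
$$1+\mu\varphi_v=1+\tfrac\mu4\sigma_v+\tfrac\mu4\mathrm{Maj}(\text{children of }v).$$
By Harris's inequality this dominates the density $1+8b_v\sigma_v$.

Given the new bits, the messages are still independent, and all except $Y_v$ have their prescribed means. The conditional law of $Y_v$ is proportional to $(1+y\mu)(1+y\varphi_v(\sigma))$. As $\mu\ge0$, its mean is at least $\varphi_v(\sigma)$. (A similar observation underlies the censoring inequality of [16].) This proves the claim for $v$.

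The top gate is handled in the same way. Under $\rho$, the message $Y_*$ has mean $(b-a)/4\ge0$ and is independent of the bits other than $\sigma_r$. The new root bit is therefore independent of the other bits and has nonnegative mean. Given the new bits, $Y_*$ has mean at least $\sigma_r/4\ge\varphi_*$. The claim follows.

Now let $F$ be an increasing function of the bits and messages. The function $p\mapsto\rho_p(F)$ is multilinear, and each of its partial derivatives is the expectation of a nonnegative function of the bits. Let $I_v\ge0$ denote these derivatives at $\rho$.

By the claim and (∗), tree gate $v$ changes the expectation of $F$ by at least
$$\tfrac12\cdot8b_vI_v-2\sum_{w\in W_v}b_wI_w .$$
To see this, first lower the means in $W_v$ to zero and then raise the mean of $v$ to $8b_v$. Similarly, the top gate changes the expectation by at least $-2b_rI_r$. Redrawing $Y_*$ does not change it.

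Every bit is written by exactly two gates, so the generator $\mathcal L$ satisfies
$$\rho(\mathcal LF)\ge\sum_v(4b_vI_v-4b_vI_v)=0 .$$
Since $e^{t\mathcal L}F$ is again increasing, $\rho(e^{t\mathcal L}F)$ is nondecreasing in $t$. The limiting distribution of the chain started from $\rho$ is thus stationary and dominates $\rho$. Under it, $\mathrm E\,\sigma_r\ge b$ and $\mathrm E\,Y_*\ge(b-a)/4=a/4$.

Finally, $z$ is redrawn at rate one with mean $aY_*/4$. In stationarity this gives $\mathrm E\,z\ge a^2/16=4\gamma$. □

### 4.2 Persistence of order in the core

Write $\bar s=\frac1m\sum_is_i$.

**Lemma 5** *There is a constant $c>0$ such that, for all sufficiently large $m$, the perturbed chain started with all shares equal to $1$ satisfies $\bar s\ge\gamma$ up to time $e^{cm}$ with probability at least $0.95$. Both $c$ and the required size of $m$ depend only on $\epsilon$.*

Proof. Attach to each core vertex $i$ a copy of the auxiliary chain, with output $z_i$. It uses the clocks of the tree of $i$, the clock of $i$ for its top gate, and the clocks of the $D$ neighbors of $i$ for redrawing $Y_*$. The copies start independently from the stationary distribution of Lemma 4, and their other random choices are independent.

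*The outputs stay biased.* Each copy is stationary. Copies at pairwise core distance at least three share no clocks and are independent, and the core can be partitioned into $\chi=D^2+1$ such classes. Hoeffding's lemma within each class and Hölder's inequality across classes give, at any fixed time,
$$\Pr(\bar z<3\gamma)\le e^{-\gamma^2m/(2\chi)},\qquad \bar z=\tfrac1m\textstyle\sum_iz_i .$$
The value of $\bar z$ changes only when a core clock rings. So once it drops below $3\gamma$, it stays there for time $1/m$ with probability at least $1/e$. Integrating over time,
$$\Pr(\bar z<3\gamma\text{ at some time}\le T)\le e\,m(T+1)\,e^{-\gamma^2m/(2\chi)}. \tag{3}$$

*The true chain dominates the copies.* We have $\varphi_i\ge(\sigma_{r_i}-a)/4$ in every configuration. Also, when gate $i$ acts, the pair $(\sigma_{r_i},s_iM_i)$ is drawn by the rule of the top gate, with $Y_i$ in place of $Y_*$.

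By monotonicity we can couple each step of the true chain to the corresponding steps of the copies so that the following holds. The bits and messages of tree $i$, together with $Y_i$, always dominate those of copy $i$, and $s_iM_i\ge z_i$ immediately after each update of $i$.

Let $B$ be the set of core vertices that had $M_i=-1$ at their most recent update. Initially $B$ is empty. For $i\notin B$ we have $s_i\ge z_i$, and so
$$\bar s\ge\bar z-2|B|/m. \tag{4}$$

*Few vertices see the wrong majority.* Let $A$ be the adjacency matrix of the core divided by $D$. The eigenvalue bound gives
$$\sum_i\bigl((As)_i-\bar s\bigr)^2\le9m/D\le\gamma^3m/8 .$$
Hence, as long as $\bar s\ge\gamma$, at most $\gamma m/8$ vertices have $M_i=-1$. During that time $|B|$ increases by one at rate at most $\gamma m/8$, and decreases by one at rate at least $|B|-\gamma m/8$.

It follows that $2^{|B|}$ has negative drift when $|B|\ge\gamma m/2$, and drift at most $m2^{\gamma m/2}$ otherwise. By optional stopping, the probability that $|B|$ exceeds $\gamma m$ by time $T$, and no later than the first time that $\bar s<\gamma$, is at most
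$$(1+mT)\,2^{-\gamma m/2}. \tag{5}$$

By (4), $\bar s<\gamma$ forces $\bar z<3\gamma$ or $|B|>\gamma m$. The lemma follows from (3) and (5) on taking $T=e^{cm}$ with $c$ small. □

We can now collect the pieces.

**Theorem 6** *For every $\epsilon>0$ there are constants $q,\Delta,K,C$ and $c>0$ with the following property. For all $0<\delta\le1/2$ and $n\ge C\delta^{-(2+\epsilon)}$, there is a spin system on $n$ sites with $q$ spins, maximum degree at most $\Delta$, and $n$ factors taking values in $[1/2,3/2]$, such that*

*(i) under every pinning, sets of sites at distance at least three are independent;*

*(ii) the system is $K$-optimal, and its Glauber dynamics has $\tau\le Cn\log n$;*

*(iii) some $\delta$-perturbation of the Glauber dynamics has $\tilde\tau\ge\exp(c\,\delta^{2+\epsilon}n)$.*

Proof. After adjusting the constants we may assume $\delta\le\beta$. By the choice of $k$ and $\ell$, each core vertex accounts for at most $3k^\ell\le3k\,\delta^{-(2+\epsilon)}$ sites. Take the largest even $m$ for which the network has at most $n$ sites, and fill up with isolated gates having $\varphi=0$. Then $m\ge\delta^{2+\epsilon}n/(6k)$, which is large when $C$ is. Parts (i) and (ii) follow from Proposition 3.

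Each $s_i$ has a single share, and flipping all the $s_i$ at once preserves every product $s_iM_i$. This flip is therefore a symmetry of $\tilde P$. So the unique stationary distribution of $\tilde P$ gives the event $\bar s\ge\gamma$ probability at most $1/2$.

On the other hand, the continuous time chain makes at least $e^{cm}$ steps of $\tilde P$ by time $e^{cm}$, with probability at least $0.95$. By Lemma 5, the event $\bar s\ge\gamma$ has probability at least $0.9$ after $\lfloor e^{cm}\rfloor$ steps. The variation distance at that step exceeds $1/4$, which proves (iii). □

Combining Theorem 6 with Proposition 1 identifies the threshold.

**Corollary 7** *If a Glauber dynamics has $\tau=O(n\log n)$, then every $O((n\log n)^{-1/2})$-perturbation mixes in $O(n\log n)$ steps, and every $O(n^{-1/2})$-perturbation mixes in polynomial time. For each fixed $0<\alpha<1/2$, there are systems satisfying (i) and (ii) of Theorem 6 for which some $n^{-\alpha}$-perturbation has mixing time $\exp(n^{\Omega(1)})$.*

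Remark 2. Every site of $\tilde P$ performs an exact heat bath update. The leaves do so for the distribution proportional to $\pi\prod_{\text{leaves}}(1+\delta\sigma_v)$, and the other sites do so for $\pi$. For small $\delta$, Theorem 8 below shows that using either distribution at all sites gives a rapidly mixing chain. The slowdown comes entirely from the inconsistency between the two.

## 5 Other perturbation results

**• Reversible perturbations.** Under reversibility, a form of Holley's theorem does hold on all graphs of bounded degree. The proof is a continuity argument built on two known tools: localization by random pinning [3, 4], and the fact that a spectral gap bounds correlations [1].

**Theorem 8** *Suppose that a spin system of maximum degree $\Delta$ satisfies (2) under every pinning, with $K\ge1$. If $\delta\le1/(20K(\Delta+1)^2)$, then every reversible $\delta$-perturbation of its Glauber dynamics has absolute spectral gap at least $1/(3Kn)$.*

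Proof. Let $\tilde\pi$ be the stationary distribution of $\tilde P$, and put $U=\log(\tilde\pi/\pi)$. By detailed balance, changing the spin at $v$ changes $U$ by at most $3\delta$, and by an amount that depends only on the spins in $N[v]$. Change the sites one at a time, in a fixed order, starting from a reference configuration. This writes $U$, up to a constant, as $\sum_vV_v$, where $V_v$ depends only on $N[v]$ and $0\le V_v\le6\delta$.

For $0\le s\le1$, let $\pi_s\propto\pi e^{sU}$, and let $K(s)$ be the best constant in (2) over all pinnings of $\pi_s$. This function is continuous, and $K(0)\le K$. We show that it never reaches $2K$.

First consider any measure satisfying (2) with constant $2K$, and put $g_v=\mathrm E(f\mid X_{N[v]})-\mathrm Ef$. Applying (2) to $\sum_v g_v$ gives
$$\mathrm{Var}\sum_vg_v\le2K(\Delta+1)^2\sum_v\mathrm{Var}\,g_v .$$
Since $\sum_v\mathrm{Var}\,g_v=\mathrm{Cov}(f,\sum_vg_v)$, the Cauchy–Schwarz inequality yields
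$$\sum_v\mathrm{Var}\,g_v\le2K(\Delta+1)^2\,\mathrm{Var}\,f. \tag{6}$$

Suppose now that $s$ is the first point at which $K(s)=2K$. Draw $X$ from a pinning of $\pi_s$. Given $X$, let each site $v$ have an independent clock of rate $V_v(X)$, and reveal $X_{N[v]}$ when it first rings. Conditional on the information $\mathcal F_u$ available at time $u\le s$, the law of $X$ is a pinning of $\pi_{s-u}$.

Let $w(u)=\mathrm E\,\mathrm{Var}(f\mid\mathcal F_u)$. When $v$ rings, the martingale $\mathrm E(f\mid\mathcal F_u)$ jumps by $g_v$, computed under the current conditional law. The clock rates are at most $6\delta$, so (6) gives
$$-w'(u)\le12\,\delta K(\Delta+1)^2w(u)\le0.6\,w(u).$$
At time $s$ the conditional law is a pinning of $\pi$. Using (2), and the fact that extra conditioning reduces expected variance,
$$\mathrm{Var}\,f=w(0)\le e^{0.6}w(s)\le e^{0.6}K\sum_v\mathrm E\,\mathrm{Var}_vf .$$
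Thus $K(s)\le e^{0.6}K<2K$, a contradiction.

The heat bath chain $P'$ of $\tilde\pi$ therefore has gap at least $1/(2Kn)$, and its eigenvalues are nonnegative. Finally, $\tilde P\ge(1-\delta)e^{-3\delta}P'\ge0.8P'$ entrywise. So $\tilde P=0.8P'+0.2Q$ for a chain $Q$ that is reversible with respect to $\tilde\pi$, and the bound follows. □

**• Infinite graphs.** On $\mathbb Z^d$, a log-Sobolev inequality that is uniform over volumes and boundary conditions implies that the infinite volume Glauber dynamics is ergodic [20]. Our amplifier shows that this fails on general graphs, with no perturbation at all.

**Corollary 9** *There is a spin system on an infinite graph of bounded degree, with factors in $[1/2,3/2]$, that has a unique Gibbs measure and is $K$-optimal in all finite volumes, but whose heat bath dynamics has more than one stationary distribution.*

Proof. Take the network of an infinite rooted $k$-ary tree, with a top gate that reads and writes only the root and has $\varphi=\sigma_r/4$. By Proposition 3, the system is $K$-optimal in all finite volumes, and the marginal of a finite set does not depend on a distant boundary condition. So the Gibbs measure is unique. It is stationary for the dynamics and gives $\sigma_r$ mean zero.

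Truncate the tree at depth $\ell$ and perturb its leaves by $\delta=\beta\kappa^{-\ell}$. The bits and messages then follow the auxiliary chain with $a=D=0$. The proof of $\mathrm E\,\sigma_r\ge b$ in Lemma 4 applies unchanged to its stationary distribution.

Take a weak limit $\nu$ of the stationary distributions of the truncated spin systems as $\ell\to\infty$. On any fixed local function, the truncated generator agrees with the infinite unperturbed generator once $\ell$ is large. Hence $\nu$ is stationary for the unperturbed dynamics, and $\nu(\sigma_r)\ge b>0$. □

## 6 Conclusions

On general graphs of bounded degree, decay of correlations and functional inequalities guarantee that an exact Gibbs sampler is fast. They do not guarantee this for a slightly inexact one. Relative errors of order $n^{-1/2}$ preserve polynomial mixing, and so do small constant errors that keep the chain reversible. Beyond that, some further hypothesis is needed.

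Our example is designed for the purpose. It has multi-site interactions and very large constants, and its errors have a chosen direction. We do not know whether the same slowdown can occur in a standard model, such as independent sets in the uniqueness regime, or when the error consists only of occasionally choosing a uniformly random spin. It also remains open whether the $\epsilon$ in Theorem 6 can be removed with the other constants held fixed.
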